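# A Polynomial-Time Approximation Scheme in Volatility for Finite-State Commodity Conversion Assets Under the Multimaturity Black Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Managing commodity storage or another conversion asset under the multimaturity Black model leads to a Markov decision process whose state contains an entire forward curve. This process is generally regarded as intractable. We show that it admits a randomized polynomial-time approximation scheme when accuracy is measured in volatility. The result holds for every correlation matrix and every asset with finitely many operating states and actions, price-independent state transitions, and cash flows that are affine in prices. Given $\varepsilon$ and $\eta$, our algorithm computes, with probability at least $1-\eta$, a policy worth at least the optimal value at volatilities divided by $1+\varepsilon$, less $\eta$ times the largest cash flow coefficient. For bounded log-price variances, the running time is $\exp(O(\varepsilon^{-1}\ln^2\varepsilon^{-1}))$ times a fixed polynomial in $1/\eta$ and the numbers of stages, prices, states, and actions. The key step shows that a small reserve of volatility pays for ignoring all but the most recent price changes. The result extends to time-dependent covariances that grow at comparable rates in all directions.

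*Keywords:* dynamic programming; Markov; analysis of algorithms; finance; real options; commodity storage

## 1. Introduction

A merchant who operates a storage facility, a power plant, or a refinery holds a real option on commodity prices. Its value solves a Markov decision process (MDP) with two kinds of state. The operating state, such as an inventory level or a production mode, takes few values. The market state is a forward curve, with one coordinate for each maturity and commodity. Lai et al. (2010) formulate this MDP for natural gas storage using the multimaturity Black (1976) model.

Nadarajah, Margot, and Secomandi (2015; hereinafter NMS) attack this MDP with relaxations of approximate linear programs. These relaxations are look-up tables that retain one or two prices from the curve. NMS prove that their error bounds vanish as the correlation matrix approaches the matrix of ones or, for the two-price table, a matrix of rank two. They also suggest extending the approach to other conversion assets. Their work raises a basic question: can tables of polynomial size deliver a guaranteed accuracy for *every* correlation matrix and *every* such asset?

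We answer this question affirmatively for assets with finitely many operating states and actions, price-independent transitions, and affine cash flows. Let $V(\lambda)$ be the optimal value when all volatilities are multiplied by $\lambda$, measured in units of the largest cash flow coefficient. Let $n$ bound the numbers of stages, prices, operating states, and actions, and let $\nu$ bound the variances of the log prices. With probability at least $1-\eta$, our algorithm finds a policy whose value in the true market is at least

$$V\big(1/(1+\varepsilon)\big)-\eta .$$

It runs in time

$$\big(n\exp(\nu)/\eta\big)^{O(1)}\cdot\exp\big(O(\varepsilon^{-1}\ln^2\varepsilon^{-1})\big).$$

The degree of the polynomial does not depend on $\varepsilon$, and the bound does not depend on the correlation matrix.

Volatility is the unit in which options are quoted, and it is an input that must be estimated. The guarantee says that, apart from $\eta$, computation costs the merchant no more than a relative change of $\varepsilon$ in this input. It implies an error of order $\varepsilon$ times the gross size of the cash flows (Proposition 2.2). It is much stronger than such a bound when price risks largely offset each other, as they do for storage with highly correlated futures.

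Our approach has three steps.

1. Acting on a slightly stale forward curve costs no more than a slight cut in volatility. With $N$ equally spaced stages, prices can thus be frozen within each of $O(\varepsilon^{-1}\ln N)$ *blocks* of stages.
2. Multilevel nested simulation solves a run of consecutive blocks at the cost of a polylogarithmic factor per block. This cost is too high for the whole horizon, but not for an *epoch* of about $\varepsilon^{-1}\ln\ln n$ blocks.
3. Price changes that precede the previous epoch can be ignored when making decisions, provided that their linear effect on cash flows is retained. The epochs then communicate through look-up tables of polynomial size.

The third step is the main technical contribution. The operating state may be correlated with old price changes, including rare ones. Moreover, the loss from ignoring these changes must be compared with the value of volatility, which can be arbitrarily small relative to the cash flows. We make this comparison using Gaussian hypercontractivity and a randomly sized reserve of variance.

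Methods based on basis functions include those of Longstaff and Schwartz (2001) and NMS. Soheili et al. (2026) prove convergence of a relaxed approximate linear program as its basis grows, under compactness and regularity conditions. Ye and Wong (2026) give expressivity guarantees for neural network dual bounds in optimal switching. Random tree methods need no basis and handle any finite-state asset, but their cost is exponential in the number of stages (Broadie and Glasserman 1997, Kearns et al. 2002).

The closest running time guarantees concern narrower classes of decisions and more general randomness. Chen and Goldberg (2018) solve optimal stopping with payoffs in $[0,1]$ to additive error $\varepsilon$ using $\exp(O(\varepsilon^{-2}))N^{O(1/\varepsilon)}$ simulations. Cetin et al. (2025) and Zhang and Jaillet (2025) obtain error $\varepsilon N$, at a cost exponential in a power of $1/\varepsilon$, for packing problems and for convex problems coupled through their objectives. These results allow arbitrary simulated processes. We use the Black model, and in return cover arbitrary switching structures, including irreversible decisions, with an error tied to the value of volatility. We are not aware of an earlier polynomial-time scheme with this type of guarantee.

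Several of our ingredients are known. Monotonicity in volatility is classical (El Karoui et al. 1998, Hobson 1998). Our estimator is a multilevel Monte Carlo estimator (Giles 2008) for repeatedly nested expectations (Syed and Wang 2023, Sun et al. 2026). Passing linear minorants of convex value functions backward in time goes back to Pereira and Pinto (1991), and Hinz (2014) applies this idea to switching problems.

Section 2 sets up the model. Section 3 forms the blocks, and §4 analyzes the cost of discarding old information. Section 5 describes the algorithm, §6 states its guarantee, and §7 concludes. Appendix A bounds the running time. Appendix B contains the proofs.

## 2. Background Material

### 2.1. Commodity Conversion MDP

Decisions are made at stages $i=0,\dots,N-1$, on dates $0=T_0<T_1<\dots<T_{N-1}$. The operating state $x$ belongs to a finite set $\mathcal X$ and starts at $x_0$. The action $a$ belongs to a nonempty finite set $\mathcal A_i(x)$. The next operating state is drawn, independently of prices, from a given distribution that depends on $(i,x,a)$.

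The vector $F_i\in\mathbb R^d$ lists the futures prices on date $T_i$, for any number of commodities, each divided by its initial value. One coordinate is identically one. The discounted cash flow at stage $i$ is $\langle c_i(x,a),F_i\rangle$. We choose the currency unit so that all entries of the vectors $c_i(x,a)$ lie in $[-1,1]$. Policies may be randomized and may use the history. We let $n\ge2$ be an upper bound on $N$, $d$, $|\mathcal X|$, and every $|\mathcal A_i(x)|$.

The storage MDP of NMS (§2.1) is the case in which $\mathcal X$ is their inventory grid and $c_i(x,a)$ has two nonzero entries, one for the spot price and one for the marginal cost. Other instances are plants with start-up, mothballing, and abandonment decisions, swing options, and Bermudan spread or max-call options.

### 2.2. Price Model

We write $\circ$ for the componentwise product, $\mathbf 1$ for the vector of ones, and $\preceq$ for the positive semidefinite order. For a positive vector $F$ we let $|F|:=\sum_jF_j$. Given $C\succeq0$, we denote by $\mathcal E(C)$ the law of the vector with entries $\exp(G_j-C_{jj}/2)$, where $G$ is centered Gaussian with covariance $C$. Entry $j$ has mean one and $L^2$ norm $\exp(C_{jj}/2)$. The product of independent vectors with laws $\mathcal E(C)$ and $\mathcal E(C')$ has law $\mathcal E(C+C')$.

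A *market* is a sequence $0=C_0\preceq C_1\preceq\dots\preceq C_{N-1}$. Its risk-neutral prices satisfy $F_0=\mathbf 1$, and $F_{i+1}$ equals $F_i$ times an independent return with law $\mathcal E(C_{i+1}-C_i)$. We let $\nu$ be the largest diagonal entry of $C_{N-1}$.

The multimaturity Black model, (3)–(4) in NMS, is the market $C_i=T_i\Sigma$ with $\Sigma_{jk}=\rho_{jk}\sigma_j\sigma_k$. For convenience, expired futures prices continue to evolve. They enter no later cash flow, and the merchant can simulate them conditionally on the observed prices.

**Assumption 2.1.** *There is a number $\kappa\ge1$ such that, for all $1\le i<i'\le N-1$, some $\alpha\ge1$ satisfies $\alpha C_i\preceq C_{i'}\preceq\alpha^{\kappa}C_i$.*

The Black model satisfies this assumption with $\kappa=1$ for every correlation matrix. More generally, suppose that the instantaneous covariance at time $\tau$ lies between $w(\tau)\Sigma$ and $\chi w(\tau)\Sigma$ for a positive function $w$. Let $s:=\int_{T_i}^{T_{i'}}w\big/\int_0^{T_i}w$. Then $(1+s/\chi)C_i\preceq C_{i'}\preceq(1+\chi s)C_i$, so Bernoulli's inequality gives $\kappa=\chi^2$. Volatilities of the form $\sigma_j\exp(-b(T_j-\tau))$, which model the Samuelson effect, correspond to $\chi=1$.

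### 2.3. Accuracy Measure

We denote by $V(\lambda)$ the optimal value in the market $(\lambda^2C_i)$. The true value is $V(1)$.

**Proposition 2.2.** (i) *Let $(C_i')$ be a market with $C'_i\preceq C_i$ for all $i$. Every policy for $(C_i')$ can be executed in $(C_i)$ with the same expected total cash flow, using polynomial additional work. In particular, $V(\lambda)$ is nondecreasing in $\lambda$.*

(ii) *For $0<\lambda\le1$,*

$$V(1)-V(\lambda)\le(1-\lambda)\sqrt\nu\,\sum_{i,j}\max_{x,a}|c_{ij}(x,a)|.$$

Part (ii) converts an error in volatility into currency, but it can be very conservative. Consider storage without marginal costs, with perfectly correlated futures that have equal volatilities. The curve is then a scalar martingale times the initial curve, so $V(\lambda)$ does not depend on $\lambda$, however large the cash flows are.

## 3. Blocks of Stages

Fix $\varepsilon\in(0,1/2]$ and let $q:=1+\varepsilon$. We partition the stages into consecutive blocks $l=0,\dots,J$. Block 0 consists of stage 0. Each later block begins at the first unassigned stage $i$ and contains all stages $i'\ge i$ with $C_{i'}\preceq qC_i$. For a block $l$ that begins at stage $i$, we define $\Gamma_l:=C_i/q$. Then

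$$q^{-2}C_i\preceq\Gamma_l\preceq q^{-1}C_i\quad\text{for every stage } i\text{ of block } l,\qquad \Gamma_{l+1}\succeq q^{1/\kappa}\Gamma_l. \tag{1}$$

The last inequality is trivial for $l=0$. For $l\ge1$, apply Assumption 2.1 to the first stages of blocks $l$ and $l+1$. The definition of a block forces $\alpha^\kappa>q$.

The *block market* has covariance $\Gamma_l$ at every stage of block $l$. By (1) and Proposition 2.2(i), its optimal value $V^{\mathrm B}$ satisfies

$$V^{\mathrm B}\ge V(1/q). \tag{2}$$

By (1), the block market also leaves a covariance of at least $\varepsilon\Gamma_l$ unused. This is the reserve that we spend in §5.1.

Prices in the block market do not move within a block. Given prices $F$ and terminal values $y\in\mathbb R^{\mathcal X}$, let $\Phi_l(F,y)\in\mathbb R^{\mathcal X}$ be the optimal value of operating the asset through block $l$, as a function of the initial operating state. This is an intrinsic value problem, which backward recursion solves in polynomial time. The map $\Phi_l(F,\cdot)$ is nonexpansive in the maximum norm.

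## 4. Discarding Old Price Information

The value of a fixed operating rule is linear in the initial price vector. We call its coefficient vector the *exposure* of the rule. An optimal value function $f$ is a supremum of such linear functions.

Suppose that current prices are $O\circ A$, where $O$ is an old return and $A$ is a recent one. An optimal merchant obtains $f(O\circ A)$. A second merchant ignores $O$ but observes an additional return $Z$, and uses a rule that is nearly optimal for the prices $A\circ Z$. We show that, for a suitable $Z$, the second merchant does essentially as well for almost every $O$.

Fix an integer $\Lambda\ge2$ and let $\theta:=1/(64\Lambda)$. Let $k$ be a random integer in $\{1,\dots,2\Lambda\}$ with probabilities $p_k$ proportional to $2^{-k}$.

**Proposition 4.1.** *Let $S\succeq0$ have diagonal entries at most $\nu$, and let $\zeta\ge2N\exp(\nu/2-\Lambda)$. Let $f$ be a convex function on the positive orthant with $|f(F)|\le N|F|$. Let $g$ be a measurable map with entries in $[-N,N]$ such that, for all positive vectors $B$ and $F$,*

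$$\langle g(B),F\rangle\le f(F),\qquad \langle g(B),B\rangle\ge f(B)-\zeta|B|. \tag{3}$$

*Let $O$ have law $\mathcal E(\theta^2S)$. Let $Z$ be independent of $O$ and have law $\mathcal E(kS)$ given $k$. Then, for every positive vector $A$,*

$$\mathbb E\Big(f(O\circ A)-\mathbb E\big[\langle g(A\circ Z),\,O\circ A\circ Z\rangle\,\big|\,O\big]\Big)^+\le5\zeta|A|.$$

The covariance of $Z$ exceeds that of $O$ by a factor of only $O(\Lambda^3)$, whereas $\zeta$ can be exponentially small in $\Lambda$. The positive part on the left-hand side is essential: it makes the bound usable when the operating state is correlated with $O$.

The proof writes the shortfall as the loss from ignoring $O$ minus the gain from observing $Z$. Both terms are nonnegative. The geometric law of $k$ makes the mean loss at most half the mean gain, up to a term of order $\zeta$. Hypercontractivity then shows that, after smoothing, each term is rarely more than one third away from its mean.

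## 5. Approximate Dynamic Program

Fix $\eta\in(0,1)$ and set

$$\Lambda:=\Big\lceil\frac\nu2+\ln\frac{18n^5}{\eta^2}\Big\rceil,\qquad \zeta:=2N^2\exp(\nu/2-\Lambda),\qquad L:=\Big\lceil\frac{\kappa\ln\big(4\Lambda/(\varepsilon\theta^2)\big)}{\ln q}\Big\rceil .$$

### 5.1. Epochs and the Auxiliary Market

We group the blocks into epochs $t=0,\dots,P$. Epoch $t$ consists of blocks $tL$ through $\min\{(t+1)L-1,J\}$. Let $N_t$ be the number of stages in epochs $t,\dots,P$, and let $S_t:=\Gamma_{tL}/\theta^2$. By (1) and the choice of $L$, we have $\Gamma_{(t+1)L}\succeq(4\Lambda/\varepsilon)S_t$ for $t<P$. In particular $S_{t+1}\succeq2S_t$, so

$$2\Lambda\sum_{t'\le t}S_{t'}\preceq4\Lambda S_t\preceq\varepsilon\,\Gamma_{(t+1)L}\qquad(t<P). \tag{4}$$

In the *auxiliary market*, prices are constant within each block and are multiplied by an independent return $\xi_l$ after block $l$.

- If $l$ is not the last block of its epoch, $\xi_l$ has law $\mathcal E(\Gamma_{l+1}-\Gamma_l)$.
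- If $l$ is the last block of an epoch $t<P$, then $\xi_l$ has law $\mathcal E(\Gamma_{l+1}-\Gamma_l+k_tS_t)$ given $k_t$. The $k_t$ are independent copies of $k$.
- Finally, $\xi_J:=\mathbf 1$.

Given the $k_t$, inequalities (1) and (4) bound the covariance at stage $i$ of block $l$ by $q\Gamma_l\preceq C_i$. By Proposition 2.2(i), every policy for the auxiliary market can be executed in the true market with the same value. Also, every coordinate of a product of consecutive returns has $L^2$ norm at most $\exp(\nu/2)$.

### 5.2. Epoch Problems

Our value function approximation at the start of epoch $t$ is $\langle\hat g_t(x,B),F\rangle$. Here $F$ is the current price vector and $B$ is the return over the previous epoch *only*. The entries of $\hat g_t$ lie in $[-N_t,N_t]$, and $\hat g_{P+1}:=0$.

Suppose that $\hat g_{t+1}$ is given. The *epoch problem* with initial prices $B$ runs through the blocks of epoch $t$. Prices in block $l$ are $B\circ R_l$, where $R_l$ is the product of the earlier returns of the epoch. If $R$ is the product of all returns of the epoch and $x'$ is the final operating state, the problem ends with the payoff $\langle\hat g_{t+1}(x',R),B\circ R\rangle$.

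A policy for this problem may depend on operating states, returns, and private randomness. Its value is $\langle g,B\rangle$, where its exposure $g$ is the expectation of

$$\sum_{l}\ \sum_{i\in\text{block }l}c_i(x_i,a_i)\circ R_l\;+\;\hat g_{t+1}(x',R)\circ R. \tag{5}$$

The entries of $g$ lie in $[-N_t,N_t]$. Hence the optimal value $f_t(x,B)$ from operating state $x$ is convex in $B$ and satisfies $|f_t(x,B)|\le N|B|$. We have $f_t(\cdot,B)=U_{tL}(B,\mathbf 1)$, where

$$U_l(B,R)=\Phi_l\big(B\circ R,\,W_l(B,R)\big),\qquad W_l(B,R)=\mathbb E\,U_{l+1}(B,R\circ\xi_l).$$

When $l$ is the last block of the epoch, $U_{l+1}$ stands for the vector of terminal payoffs.

We estimate $W_l$ at levels $h=0,1,\dots$ by

$$\hat W_l^h(B,R):=\sum_{u=0}^h4^{u-h}\sum_{s=1}^{4^{h-u}}\big[\hat U_{l+1}^u-\hat U_{l+1}^{u-1}\big]\big(B,R\circ\xi_l^{us}\big). \tag{6}$$

Here $\hat U_l^h(B,R):=\Phi_l(B\circ R,\hat W^h_l(B,R))$ and $\hat U^{-1}:=0$. At the end of the epoch, $\hat U^h$ is the exact terminal payoff for all $h\ge0$. The $\xi_l^{us}$ are independent copies of $\xi_l$, and every recursive call uses fresh samples. Let $H$ be the smallest nonnegative integer such that

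$$\beta^L2^{-H}\le\exp(-\Lambda),\qquad\text{where }\beta:=16\sqrt{\Lambda(H+1)}. \tag{7}$$

The policy $\pi_t(B)$ draws $\hat W_l^H(B,R_l)$ at the start of each block $l$. It then follows decision rules that attain $\Phi_l(B\circ R_l,\hat W_l^H)$, breaking ties in a fixed order. We denote its exposure from state $x$ by $\bar g_t(x,B)$.

**Proposition 5.1.** *For every $x$, the function $f_t(x,\cdot)$ and the map $\bar g_t(x,\cdot)$ satisfy* (3).

### 5.3. Look-Up Tables and the Policy

Let $M:=\lceil\exp(2\Lambda)\rceil$. The *design* $\mathcal D_t$ consists of all random inputs for $M$ independent runs of epoch $t$. These inputs are the returns along each run, the returns used in (6), and uniform variables that drive the operating state transitions. Designs of different epochs are independent. Each is drawn once and reused for all $(x,B)$.

We define $\hat g_t(x,B)$ as follows. Run $\pi_t(B)$ from $x$ on each of the $M$ sets of inputs, average the resulting vectors (5), and clip each entry to $[-N_t,N_t]$. Each entry of (5) has $L^2$ norm at most $N\exp(\nu/2)$, and clipping cannot increase the error. Therefore, for each fixed $(x,B)$ and each coordinate $j$,

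$$\mathbb E\,\big|\hat g_{tj}(x,B)-\bar g_{tj}(x,B)\big|\le N\exp(\nu/2)/\sqrt M\le\zeta. \tag{11}$$

This computation evaluates $\hat g_{t+1}(\cdot,R)$ only at products $R$ of returns in $\mathcal D_t$. The set $\mathcal R_t$ of these products *does not depend on $B$*. This is why costs add across epochs instead of multiplying.

The algorithm has three steps.

*Step* 1. Draw the designs $\mathcal D_0,\dots,\mathcal D_P$.

*Step* 2. For $t=P,\dots,1$, tabulate $\hat g_t$ on $\mathcal X\times\mathcal R_{t-1}$.

*Step* 3. Return the estimate $\hat v:=\langle\hat g_0(x_0,\mathbf 1),\mathbf 1\rangle$.

The resulting policy $\hat\pi$ is defined in the auxiliary market and executed by means of Proposition 2.2(i). In epoch $t$ it follows $\pi_t(B_t)$ with fresh samples in (6). Here $B_0:=\mathbf 1$, and $B_t$ is the realized return over epoch $t-1$. Whenever it needs $\hat g_{t+1}$ at a new point, it computes this vector from $\mathcal D_{t+1}$ and the table of $\hat g_{t+2}$.

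The tables of NMS discard distant maturities. Ours keep all maturities and discard distant history.

## 6. Error Bound Analysis

Let $V^{\hat\pi}$ be the value of $\hat\pi$ in the true market, conditional on the designs. The expectations in Proposition 6.1 are over the designs.

**Proposition 6.1.** *Under Assumption 2.1,* (i) $\mathbb E\,|V^{\hat\pi}-\hat v|\le n^3\zeta$ *and* (ii) $\mathbb E\,(V^{\mathrm B}-\hat v)^+\le8n^3\zeta$.

Combining these bounds with (2) and Appendix A gives our main result. We count real arithmetic operations, comparisons, evaluations of elementary functions, and draws of uniform or standard normal variables.

**Theorem 6.2.** *Consider the MDP of §2.1 in a market that satisfies Assumption 2.1. Let $\varepsilon\in(0,1/2]$ and $\eta\in(0,1)$. With probability at least $1-\eta$,*

$$V\Big(\frac1{1+\varepsilon}\Big)-\eta\le V^{\hat\pi}\le V(1),\qquad V\Big(\frac1{1+\varepsilon}\Big)-\eta\le\hat v\le V(1)+\eta .$$

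*Computing $\hat v$, and computing each decision of $\hat\pi$, takes*

$$\Big(\frac{n\exp(\nu)}\eta\Big)^{O(1)}\exp\Big(O\Big(\frac\kappa\varepsilon\ln^2\frac\kappa\varepsilon\Big)\Big)$$

*operations, with absolute implied constants. For the multimaturity Black model, $\kappa=1$.*

The theorem also gives upper bounds. Running the algorithm with volatilities multiplied by $1+\varepsilon$ yields an estimate $\hat v'$. With probability at least $1-2\eta$,

$$V\big(1/(1+\varepsilon)\big)-2\eta\le\hat v-\eta\le V(1)\le\hat v'+\eta\le V(1+\varepsilon)+2\eta .$$

Moreover, $\varepsilon$ need not be constant. If $\nu$ and $\kappa$ are bounded and $1/\eta$ is polynomial in $n$, the running time remains polynomial when $\varepsilon$ tends to zero at the rate $(\ln\ln n)^2/\ln n$.

## 7. Conclusions

Under the multimaturity Black model with bounded log-price variances, the dimension of the forward curve does not prevent polynomial-time valuation and operation at any fixed accuracy in volatility. This holds for every correlation matrix and every finite-state asset with price-independent transitions and affine cash flows. Variance accumulates in this model, so old price changes are eventually dominated by a small fraction of the recent ones.

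The result has limits. The dependence on $1/\varepsilon$ is exponential, and we do not know whether it must be. The guarantee is not a relative error in value when the value is small compared with its sensitivity to volatility. The operating states must be listed explicitly, which excludes large networks of assets. We do not cover covariance structures that violate Assumption 2.1. Finally, the constants are large, and we make no claim about numerical performance.

## Appendix A. Computational Complexity Analysis

Each evaluation of $\Phi_l$ and each draw of a return takes $n^{O(1)}$ operations. We claim that a call to (6) at level $h\le H$, with $p$ blocks left in the epoch, generates at most $4^h(3(H+1))^p$ draws and terminal evaluations. Indeed, the call has $4^{h-u}$ summands for each $u\le h$, and each summand makes one draw and at most two calls of level at most $u$. The claim follows by induction on $p$. One estimate thus has size at most $Q:=4^H(3(H+1))^L$.

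Condition (7) gives $H=O(\Lambda+L\ln(\Lambda L))$, so $\ln Q=O(\Lambda+L\ln(\Lambda L))$.

Each set $\mathcal R_t$ has at most $M(LQ+1)$ elements. Given the table of $\hat g_{t+1}$, one evaluation of $\hat g_t$ takes $MLQ\,n^{O(1)}$ operations. There are at most $n$ epochs, so Steps 1–3 take $(MLQ)^2n^{O(1)}$ operations. A decision of $\hat\pi$ needs at most $nQ$ evaluations of $\hat g_{t+1}$ and obeys the same bound. The logarithm of this bound is $O(\Lambda+L\ln(\Lambda L))$.

Let $z:=\kappa/\varepsilon\ge2$. Then $L=O(z\ln(z\Lambda))$, and hence $L\ln(\Lambda L)=O(z\ln^2(z\Lambda))$. If $\Lambda\le z^2$, this quantity is $O(z\ln^2z)$. Otherwise it is $O(\sqrt\Lambda\ln^2\Lambda)=O(\Lambda)$. The operation count is therefore $\exp(O(\Lambda+z\ln^2z))$. By the definition of $\Lambda$, this is the bound in Theorem 6.2.

## Appendix B. Proofs

**Proof of Proposition 2.2.** (i) Let $G_i$ be the centered Gaussian vector, with covariance $C_i$, that defines $F_i$. The merchant constructs vectors $G_i'$, starting from $G_0'=0$, such that $G_i-G_i'$ is centered Gaussian with covariance $C_i-C_i'$ and is independent of $G_0',\dots,G_i'$.

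Suppose that this property holds at stage $i$. Then $G_{i+1}-G_i'$ is centered Gaussian, is independent of $G'_0,\dots,G_i'$, and has covariance

$$(C_{i+1}'-C_i')+(C_{i+1}-C_{i+1}').$$

It thus has the law of a sum of two independent centered Gaussian vectors with these two covariances. Draw $G_{i+1}'-G_i'$ from the conditional law of the first summand given the sum. The property then holds at stage $i+1$, and $(G'_i)$ has independent increments.

The prices $F_i'$ defined by $G_i'$ have the law of the market $(C_i')$. Apply the given policy to them. The vector $F_i$ is $F_i'$ times a mean-one return that is independent of $(F_i',x_i,a_i)$. Hence $\mathbb E\langle c_i(x_i,a_i),F_i\rangle=\mathbb E\langle c_i(x_i,a_i),F_i'\rangle$.

(ii) Realize all scaled markets as $F^\lambda_{ij}=\exp(\lambda G_{ij}-\lambda^2(C_i)_{jj}/2)$. They generate the same information for all $\lambda>0$. Therefore

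$$V(1)-V(\lambda)\le\sum_{i,j}\max_{x,a}|c_{ij}(x,a)|\;\mathbb E|F^1_{ij}-F^\lambda_{ij}|.$$

A Gaussian change of measure gives $\mathbb E|\partial_\lambda F^\lambda_{ij}|=\mathbb E|G_{ij}|\le\sqrt\nu$. Integrating over $[\lambda,1]$ completes the proof. □

For independent standard Gaussian vectors $X$ and $X'$ and $s\in[0,1]$, define

$$\mathcal N_s\psi(X):=\mathbb E\big[\psi\big(sX+\sqrt{1-s^2}\,X'\big)\,\big|\,X\big].$$

We use the following standard facts (O'Donnell 2014, Chap. 11). The operator $\mathcal N_s$ preserves means, and $\mathcal N_s\mathcal N_{s'}=\mathcal N_{ss'}$. If $\psi$ has mean zero, then $\|\mathcal N_s\psi\|_2\le s\|\psi\|_2$. By hypercontractivity (Nelson 1973), $\|\mathcal N_s\psi\|_{p'}\le\|\psi\|_p$ whenever $1<p\le p'$ and $s^2\le(p-1)/(p'-1)$. Lemma B.1 is a variant of the usual argument for level-$k$ inequalities.

**Lemma B.1.** *Let $\psi\ge0$ have mean $\mu$ and satisfy $\|\psi\|_2\le b$, with $b>0$. Then*

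$$\mathbb E\big(|\mathcal N_\theta\psi-\mu|-\mu/3\big)^+\le b\exp(-\Lambda).$$

**Proof.** Let $\mu':=\mu+b\exp(-\Lambda)$, which is at most $2b$. Let $p:=1+1/\Lambda$ and $\omega:=2/(\Lambda+1)$. Hölder's inequality gives

$$\|\psi\|_p\le\mu^{1-\omega}b^{\omega}\le\mu'(b/\mu')^{\omega}\le e^2\mu'.$$

With $s:=\Lambda^{-1/2}$ we have $\mathcal N_\theta\psi-\mu=\mathcal N_s\mathcal N_{1/64}(\mathcal N_s\psi-\mu)$. Apply hypercontractivity from $L^p$ to $L^2$, then the $L^2$ contraction, and then hypercontractivity from $L^2$ to $L^\Lambda$. For $Y:=|\mathcal N_\theta\psi-\mu|$ we obtain

$$\|Y\|_\Lambda\le e^2\mu'/64\le\mu'/(3e).$$

Since $(Y-\mu'/3)^+\le Y^\Lambda(\mu'/3)^{1-\Lambda}$, it follows that

$$\mathbb E(Y-\mu'/3)^+\le(\mu'/3)\exp(-\Lambda)\le(2b/3)\exp(-\Lambda).$$

Replacing $\mu'/3$ by $\mu/3$ on the left adds at most $(b/3)\exp(-\Lambda)$. □

**Proof of Proposition 4.1.** For a positive vector $o$, define

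$$\varphi(o):=f(o\circ A),\qquad\bar\varphi(o):=\mathbb E\,f(o\circ A\circ Z),\qquad\ell(o):=\mathbb E\langle g(A\circ Z),o\circ A\circ Z\rangle .$$

The function $\ell$ is linear. All three functions are bounded in absolute value by $N|o\circ A|$. The *gain* $\psi_1:=\bar\varphi-\varphi$ is nonnegative by Jensen's inequality. The *loss* $\psi_2:=\bar\varphi-\ell$ is nonnegative by the first inequality in (3).

Let $O'$ be independent of $O$ with law $\mathcal E((1-\theta^2)S)$, so that $O\circ O'$ has law $\mathcal E(S)$. Convexity of $\varphi$ and linearity of $\ell$ give

$$\varphi(O)-\ell(O)\le\mathbb E[\psi_2(O\circ O')\mid O]-\mathbb E[\psi_1(O\circ O')\mid O]. \tag{B1}$$

We first compare the means $\mu_r:=\mathbb E\,\psi_r(O\circ O')$ for $r=1,2$. For an integer $m\ge1$, let $v_m$ be the mean of $\varphi$ under $\mathcal E(mS)$, and let $b_m:=v_m-v_1$. Then $b_1=0$ and $0\le b_m\le2N|A|$, where nonnegativity follows from Jensen's inequality. We have

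$$\mu_1=\mathbb E\,v_{k+1}-v_1=\mathbb E\,b_{k+1}.$$

The second inequality in (3) gives $\ell(\mathbf 1)\ge\mathbb E\,v_k-\zeta|A|$, so

$$\mu_2=\mathbb E\,v_{k+1}-\ell(\mathbf 1)\le\mu_1-\mathbb E\,b_k+\zeta|A|.$$

Because $p_{m+1}=p_m/2$ and $b_1=0$,

$$\mathbb E\,b_k=\tfrac12\sum_{m=1}^{2\Lambda-1}p_mb_{m+1}=\tfrac12\big(\mu_1-p_{2\Lambda}b_{2\Lambda+1}\big).$$

Moreover, $p_{2\Lambda}\le2^{1-2\Lambda}\le2\exp(-\Lambda)$, so $\tfrac12p_{2\Lambda}b_{2\Lambda+1}\le\zeta|A|$. Therefore

$$\mu_2\le\mu_1/2+2\zeta|A|. \tag{B2}$$

Next, let $\Psi(X)$ have entries $\exp((S^{1/2}X)_j-S_{jj}/2)$. We may realize $O$ from $\theta S^{1/2}X$ and $O'$ from $\sqrt{1-\theta^2}\,S^{1/2}X'$. Then $O\circ O'=\Psi(\theta X+\sqrt{1-\theta^2}X')$. The conditional expectations in (B1) are thus obtained by applying $\mathcal N_\theta$ to the nonnegative functions $\psi_r(\Psi(\cdot))$. These functions have means $\mu_r$ and $L^2$ norms at most $2N\exp(\nu/2)|A|$.

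By Lemma B.1, the right-hand side of (B1) is at most

$$\tfrac43\mu_2-\tfrac23\mu_1+Y_1+Y_2,$$

where $Y_r\ge0$ and $\mathbb E\,Y_r\le2N\exp(\nu/2-\Lambda)|A|\le\zeta|A|$. By (B2), the first two terms sum to at most $\tfrac83\zeta|A|$. Hence $\mathbb E(\varphi(O)-\ell(O))^+\le\tfrac{14}3\zeta|A|$. □

**Proof of Proposition 5.1.** For fixed $B$, the policy $\pi_t(B)$ is feasible in the epoch problem with any initial prices $F$, where its value is $\langle\bar g_t(x,B),F\rangle$. This proves the first inequality in (3).

For a random vector $Y\in\mathbb R^{\mathcal X}$, let $\|Y\|:=(\mathbb E\max_xY_x^2)^{1/2}$. Nemirovski's inequality (Dümbgen et al. 2010) implies that independent centered vectors satisfy

$$\Big\|\sum_sY_s\Big\|^2\le2e\ln(|\mathcal X|+2)\sum_s\|Y_s\|^2\le6\Lambda\sum_s\|Y_s\|^2. \tag{B3}$$

Let $\gamma_{lj}$ be the $L^2$ norm of coordinate $j$ of the product of $\xi_l$ and all later returns of the epoch. At the end of the epoch, let $\gamma_{lj}:=1$. Define $w_l(F):=\sum_j\gamma_{lj}F_j$. Then $|F|\le w_l(F)\le\exp(\nu/2)|F|$. By independence and Minkowski's inequality, $w_{l+1}(F\circ\xi_l)$ has $L^2$ norm at most $w_l(F)$.

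We claim that, if $p$ blocks of the epoch remain at the start of block $l$, then

$$\|\hat U_l^h(B,R)-U_l(B,R)\|\le N\beta^p2^{-h}w_l(B\circ R)\qquad(-1\le h\le H). \tag{B4}$$

The case $h=-1$ holds because every entry of $U_l(B,R)$ is at most $N|B\circ R|$ in absolute value. The case $p=0$, $h\ge0$ is trivial.

For the induction step, let $D:=N\beta^{p-1}w_l(B\circ R)$. The expectation of (6) telescopes to $\mathbb E\,\hat U^h_{l+1}(B,R\circ\xi_l)$, so the bias is at most $D2^{-h}$. Each bracketed term of level $u$ in (6) has norm at most $3D2^{-u}$, and at most $6D2^{-u}$ after centering. By (B3), the centered estimator has squared norm at most

$$6\Lambda\sum_{u=0}^h4^{h-u}\cdot4^{2(u-h)}\cdot36D^24^{-u}=216\,\Lambda(h+1)D^24^{-h}.$$

Thus

$$\|\hat W_l^h-W_l\|\le\big(1+\sqrt{216\Lambda(H+1)}\big)D2^{-h}\le\beta D2^{-h}.$$

Nonexpansiveness of $\Phi_l$ gives (B4). Taking $h=H$ in the last display and using (7), we also obtain

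$$\|\hat W_l^H(B,R)-W_l(B,R)\|\le N\exp(\nu/2-\Lambda)\,|B\circ R|.$$

Decision rules that are optimal in block $l$ for the terminal vector $\hat W^H_l$ lose at most $2\|\hat W_l^H-W_l\|_\infty$ when evaluated with the terminal vector $W_l$. The suboptimality of $\pi_t(B)$ is the sum of the expected losses over the blocks. There are at most $N$ blocks, and $\mathbb E|B\circ R_l|=|B|$. The suboptimality is therefore at most $2N^2\exp(\nu/2-\Lambda)|B|=\zeta|B|$. □

**Proof of Proposition 6.1.** (i) Fix the designs and run $\hat\pi$ in the auxiliary market. Let $x^t$ and $F^t$ be the operating state and the prices at the start of epoch $t$, so that $F^{t+1}=F^t\circ B_{t+1}$. Condition on the history at that time. By (5), the cash flows of epoch $t$ plus $\langle\hat g_{t+1}(x^{t+1},B_{t+1}),F^{t+1}\rangle$ have conditional mean $\langle\bar g_t(x^t,B_t),F^t\rangle$. Summing over epochs gives

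$$V^{\hat\pi}-\hat v=\sum_{t=0}^P\mathbb E\big[\langle(\bar g_t-\hat g_t)(x^t,B_t),F^t\rangle\,\big|\,\mathcal D_0,\dots,\mathcal D_P\big].$$

Each inner product is at most $\sum_{x,j}|\bar g_{tj}-\hat g_{tj}|(x,B_t)\,F^t_j$ in absolute value. The pair $(B_t,F^t)$ is independent of the designs, and $\mathbb E F_j^t=1$. By (11), each epoch contributes at most $n^2\zeta$ in expectation. There are at most $n$ epochs.

(ii) Let $V_t^{\mathrm B}(x,F)$ be the optimal value function of the block market at the start of epoch $t$. Let $O_t$ have law $\mathcal E(\Gamma_{tL})=\mathcal E(\theta^2S_t)$ and be independent of the designs. Define

$$\Delta_t:=\mathbb E\max_x\big(V_t^{\mathrm B}(x,O_t)-f_t(x,O_t)\big)^+,$$

where the expectation includes the designs. The two problems coincide in the last epoch, so $\Delta_P=0$.

Let $t<P$. Write the total return of epoch $t$ in the auxiliary market as $A\circ Z$. Here $A$ is the total return in the block market, and $Z$ has law $\mathcal E(k_tS_t)$ given $k_t$. The factor $Z$ is realized after the last decision of the epoch. Hence $V_t^{\mathrm B}(\cdot,O_t)$ and $f_t(\cdot,O_t)$ are optimal values of problems with the same policies and the same stage cash flows. Their terminal payoffs are, respectively, $V_{t+1}^{\mathrm B}(x,O_t\circ A)$ and

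$$\hat\ell(x):=\mathbb E_Z\big\langle\hat g_{t+1}(x,A\circ Z),\,O_t\circ A\circ Z\big\rangle,$$

where $\mathbb E_Z$ averages over $Z$ only. Therefore

$$\Delta_t\le\mathbb E\max_x\big(V_{t+1}^{\mathrm B}(x,O_t\circ A)-\hat\ell(x)\big)^+.$$

Define $\bar\ell(x)$ like $\hat\ell(x)$, with $\bar g_{t+1}$ in place of $\hat g_{t+1}$. Since $O_t\circ A$ has the law of $O_{t+1}$,

$$\Delta_t\le\Delta_{t+1}+\sum_x\mathbb E\big(f_{t+1}(x,O_t\circ A)-\bar\ell(x)\big)^++\sum_x\mathbb E\,|\bar\ell(x)-\hat\ell(x)|.$$

For the first sum, condition on the designs and on $A$, and apply Proposition 4.1 with $S=S_t$. Its hypotheses hold by §5.2, Proposition 5.1, and (4), which gives $S_t\preceq C_{N-1}$. Since $\mathbb E|A|=d$, this sum is at most $5n^2\zeta$. The second sum is at most $n^2\zeta$ by (11). Hence $\Delta_0\le6n^3\zeta$.

Finally, $O_0=\mathbf 1$. Proposition 5.1 and (11) give $\mathbb E(f_0(x_0,\mathbf 1)-\hat v)^+\le2d\zeta$. Adding this bound to $\Delta_0$ proves (ii). □

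**Proof of Theorem 6.2.** By Proposition 6.1, the nonnegative variable $(V^{\mathrm B}-\hat v)^++|V^{\hat\pi}-\hat v|$ has mean at most

$$9n^3\zeta\le18n^5\exp(\nu/2-\Lambda)\le\eta^2.$$

By Markov's inequality, it is at most $\eta$ with probability at least $1-\eta$. On this event, both $\hat v$ and $V^{\hat\pi}$ are at least $V^{\mathrm B}-\eta$, which is at least $V(1/q)-\eta$ by (2). The policy $\hat\pi$ is feasible in the true market, so $V^{\hat\pi}\le V(1)$, and hence $\hat v\le V(1)+\eta$ on the same event. Appendix A gives the operation count. □
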